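# HOW MANY SUPERDIAGONAL FACTORS A DEGENERATE PARAFAC SOLUTION CAN FIT FOR FREE

Claude

*Autonomous unpublished manuscript*

The border rank of a 3-way array is the smallest number of PARAFAC factors with which its residual can be made arbitrarily small. One might expect it to rise by $k$ when a superdiagonal core with $k$ factors is adjoined as a direct summand. We find the largest possible shortfall to within a constant factor. For every $k$ and every $N\ge 1200k$, Theorem 1 gives a real core of border rank $N$ for which it does not rise at all. By Theorem 2, the shortfall for a core of border rank $N$ never exceeds $22N/23$.

## 1. INTRODUCTION

Kruskal, Harshman, and Lundy (1989) traced two-factor PARAFAC degeneracy to a $2\times2\times2$ core of rank 3 in 3-mode factor analysis (3-MFA). To reach more factors, they formed the direct sum of that core with a superdiagonal core. They indicated that $T$ dominant added factors move the degeneracy from $2$ factors to $T+2$. We ask how far this rule of one fitted factor for each added factor extends to other cores, in the basic case where the residual tends to zero. For some cores, a fixed fraction of the number of factors already in use can be added at no cost. For no core can the fraction approach 1. Basic references are de Silva and Lim (2008) for border rank and degeneracy, and Schönhage (1981) for the border rank of direct sums. Closer work is discussed after the theorems.

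## 2. PRELIMINARIES

*Notation:* A 3-array is an element of a tensor product $A\otimes B\otimes C$ of finite-dimensional spaces. Scalars may be real throughout or complex throughout. For linear maps $a,b,c$, the array obtained by applying them to the three modes of $G$ is written $(a,b,c)\circledast G$ and is called an *image* of $G$. The *direct sum* $G\oplus H$ has diagonal blocks $G$ and $H$ and zeros elsewhere. The identity array is $\mathbb I_k=\sum_{j=1}^k e_j\otimes e_j\otimes e_j$. A *slice* is a matrix in $A\otimes B$ obtained by applying a linear functional to the third mode.

An $S$-factor PARAFAC solution is a sum
$$\sum_{t=1}^S\mu_t\,\alpha_t\otimes\beta_t\otimes\gamma_t$$
with unit loading vectors and *magnitudes* $\mu_t\ge0$. Its residual sum of squares for a data array $X$ is called $Q$. The least $S$ for which $Q$ can equal zero is $\operatorname{rank}(X)$. The least $S$ for which $Q$ has infimum zero is the *border rank*, $\operatorname{brank}(X)$. Neither number increases when $X$ is replaced by an image. In particular, neither changes when $X$ is compressed to its smallest exact 3-MFA core or padded with zeros.

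*Sequences of solutions:* Consider a sequence of $S$-factor solutions, indexed by $n$. After passing to a subsequence, we may suppose that the loading vectors converge, and we write $\alpha_t,\beta_t,\gamma_t$ for their limits. We may also suppose, for every set $J$ of factors, that the spans of
$$\{\alpha_t^{(n)}\}_{t\in J},\qquad \{\beta_t^{(n)}\}_{t\in J},\qquad \{\alpha_t^{(n)}\otimes\beta_t^{(n)}\}_{t\in J}$$
converge, in the sense that their orthogonal projectors do. The limits are called $A_J$, $B_J$, $E_J$, and $E$ means $E_J$ for the set of all factors. We make the same supposition for the other modes, and call such a sequence *settled*.

The limit spaces increase with $J$ and have dimension at most $|J|$. They satisfy
$$E_J\subseteq A_J\otimes B_J,\qquad E_{J\cup J'}\subseteq A_J\otimes B+A\otimes B_{J'},\tag{1}$$
because these inclusions can be written as identities between projectors that hold for each $n$. If the fitted arrays converge to $X$, then every slice of $X$ lies in $E$.

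When $S\le\dim A\cdot\dim B$, an arbitrarily small perturbation of each solution makes the matrices $\alpha_t^{(n)}\otimes\beta_t^{(n)}$ linearly independent. This can be done without changing the limit of the fitted arrays, and it gives $\dim E_J=|J|$.

## 3. FREE FACTORS: TWO BOUNDS OF THE SAME ORDER

Rank obeys the expected rule, $\operatorname{rank}(G\oplus\mathbb I_k)=\operatorname{rank}(G)+k$ (Ja' Ja' and Takche, 1986). Any saving in border rank must therefore come from degenerate solutions. The first theorem shows that the saving can be proportional to the border rank itself.

> **Theorem 1:** Let $k\ge1$ and $N\ge1200k$ be integers. There is a real $(N-k)\times(N-k)\times(N-k)$ array $G$ with the following properties, for both real and complex loadings.
>
> (a) $\operatorname{brank}(G)=N<\operatorname{rank}(G)$.
>
> (b) $\operatorname{brank}(G\oplus H)=N$ for every array $H$ of border rank at most $k$, and in particular for $H=\mathbb I_k$.

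The solutions that achieve this saving give no sign of the added factors in their loadings.

> **Corollary 1:** Let $X=G\oplus D$, where $G$ is as in Theorem 1 and $D$ is a $k\times k\times k$ superdiagonal array with nonzero diagonal entries of any size. Fit $N$ factors to $X$.
>
> (i) The infimum of $Q$ is zero and is not attained.
>
> (ii) In every sequence of solutions with $Q\to0$, all $N$ magnitudes tend to infinity.
>
> (iii) In every such sequence, the last $k$ coordinates of every unit loading vector tend to zero, in all three modes.

Thus the $k$ orthogonal factors of $D$ may carry nearly all the sum of squares of $X$, and they are reproduced exactly in the limit. Yet every fitted factor becomes orthogonal to every one of them in every mode.

The second theorem limits what any core can do.

> **Theorem 2:** For every 3-array $G$ and every $k\ge1$,
> $$\operatorname{brank}(G\oplus\mathbb I_k)\ \ge\ k+\tfrac1{23}\operatorname{brank}(G).$$

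The two theorems together give the order of growth.

> **Corollary 2:** Let $G$ range over all 3-arrays of border rank $N$. Let $f(N)$ be the largest $k\ge 0$ for which $\operatorname{brank}(G\oplus\mathbb I_k)=N$ can hold. Let $F(N)$ be the largest value of $N+k-\operatorname{brank}(G\oplus\mathbb I_k)$ over all $G$ and $k$. Then
> $$\lfloor N/1200\rfloor\le f(N)\le F(N)\le 22N/23 .$$

We have not tried to optimize the constants. These results concern data whose residual has infimum zero, and they do not contradict what Kruskal et al. say about their own $2\times2\times2$ core.

Schönhage (1981) discovered that border rank is not additive. His added summand consists of a single slice, and it raises the border rank by one. Christandl, Gesmundo, Michałek, and Zuiddam (2021) gave higher-way analogues. In one of them a 3-way identity array is added as a single slice of a 4-way array, again at a cost of one. Landsberg asked whether adding $\mathbb I_1$ always raises border rank (Buczyński, Postinghel, and Rupniewski, 2020, Problem 2). Li (2026) proves that it does for complex arrays of border rank at most 3, among other cases, and lists the general question as open. The case $k=1$ of Theorem 1 gives a negative answer. Most of the work below is needed to let $k$ grow in proportion to $N$, and to prove the opposite bound.

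Several ingredients are borrowed. Degenerate arrays obtained by differentiating a vanishing sum of triads are well known; see, for example, Stegeman and De Lathauwer (2011). An identity array appearing at third order in such an expansion occurs in Christandl et al. Removing factors by projection is the border substitution method (Landsberg and Michałek, 2017). The use of curves to build trilinear decompositions of linear size goes back to Chudnovsky and Chudnovsky (1988). The link between matrices of low rank and divisors of low degree is in the spirit of Eisenbud, Koh, and Stillman (1988).

## 4. WHEN FITTED FACTORS MUST APPROACH TRUE ONES

Both theorems rest on the following lemma. It says that when $E$ consists of diagonal matrices apart from $s$ dimensions, all but $23s$ of the factors converge to distinct diagonal units. The last step of the proof adapts the linearity test of Blum, Luby, and Rubinfeld (1993), with the Fourier analysis of Bellare et al. (1996).

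> **Lemma 1:** Consider a settled sequence with $S$ factors, in which the matrices $\alpha_t^{(n)}\otimes\beta_t^{(n)}$ are independent for each $n$. Let $(a_i)_{i\in I}$ be independent vectors in $A$, let $(b_i)_{i\in I}$ be independent vectors in $B$, and put $\Delta=\operatorname{span}\{a_i\otimes b_i\}$. Call $i$ *recovered* if, for some $t$, the limits $\alpha_t$ and $\beta_t$ are proportional to $a_i$ and $b_i$. If $\dim(E\cap\Delta)\ge S-s$, then at least $S-23s$ indices are recovered.

*Proof:* For a set $J$ of factors, let $I(J)$ be the set of indices that have a nonzero coefficient in some element of $E_J\cap\Delta$. This set increases with $J$. A general element of $E_J\cap\Delta$ involves all of $I(J)$. Hence by (1), $a_i\in A_J$ and $b_i\in B_J$ for $i\in I(J)$. Since $\dim(E_J\cap\Delta)\ge|J|-s$,
$$|J|-s\le|I(J)|\le|J|.\tag{2}$$
Discard from $I$ the indices that lie in no $I(J)$. Then $|I|=S-\sigma$ with $0\le\sigma\le s$.

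*Step 1: Complementary sets share few indices.* Let $J'$ be the complement of $J$, and let $M\in E\cap\Delta$ involve all of $I$. By (1), $M\in A_J\otimes B+A\otimes B_{J'}$. Reduce modulo the $a_i$ and the $b_i$ with $i\in I(J)\cup I(J')$. Computing the rank of the reduced matrix gives
$$|I|-|I(J)\cup I(J')|\le\bigl(|J|-|I(J)|\bigr)+\bigl(|J'|-|I(J')|\bigr),$$
that is,
$$|I(J)\cap I(J')|\le\sigma.\tag{3}$$

*Step 2: A test for recovery.* Call an index $i\notin I(J)$ *blocked for $J$* if the class $\bar a_i$ in $A/A_J$ is zero or is proportional to another nonzero class $\bar a_l$, or if the same happens to $b_i$ in $B/B_J$.

The classes $\bar a_l$ with $l\notin I(J)$ satisfy at most $\dim A_J-|I(J)|\le s$ independent relations. A zero class supplies one relation, and a group of $m\ge2$ proportional classes supplies $m-1\ge m/2$. Each mode therefore blocks at most $2s$ indices, and at most $4s$ are blocked for $J$ in all.

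Suppose that $i\in I(J\cup\{t\})\setminus I(J)$ is not blocked for $J$. Choose $\sum_l\lambda_la_l\otimes b_l\in E_{J\cup\{t\}}$ with $\lambda_i\neq0$. By (1),
$$\sum_l\lambda_l\bar a_l\otimes b_l=x\otimes\beta_t$$
for some $x\in A/A_J$. The $b_l$ are independent, so every $\lambda_l\bar a_l$ is a multiple of $x$. Since $i$ is not blocked, the $i$-th term is the only nonzero one. Thus $\beta_t$ is proportional to $b_i$. Exchanging the modes shows that $\alpha_t$ is proportional to $a_i$, so $i$ is recovered.

*Step 3: Averaging.* Assign the factors independently and uniformly to four classes $K_1,\dots,K_4$. Call $i$ *good* if, for some $\nu$, it lies in $I(K_\nu)$ but not in $I(K_\nu^{\,c})$, and *bad* otherwise. By monotonicity, at most one $\nu$ can serve for a given $i$. By (2) and (3), at least $S-4s-4\sigma$ indices are good. So at most $4s+3\sigma$ are bad.

Fix $i$. Put $\phi(J)=1$ if $i\in I(J)$ and $\phi(J)=-1$ otherwise. Put $\chi_t(J)=1$ if $t\in J$ and $\chi_t(J)=-1$ otherwise. Expand
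$$\phi=\sum_W\hat\phi(W)\prod_{t\in W}\chi_t ,$$
where $W$ runs over the sets of factors. Then $\sum_W\hat\phi(W)^2=1$.

Let $J_\nu=K_\nu\cup K_4$ for $\nu=1,2,3$. The sets $J_1,J_2$ are independent and uniform, and $\chi_t(J_3)=\chi_t(J_1)\chi_t(J_2)$. Consequently
$$\tfrac12\,\mathbb E\Bigl[\prod_{\nu=1}^3\phi(J_\nu)-\prod_{\nu=1}^3\phi(J_\nu^{\,c})\Bigr]=\sum_{|W|\text{ odd}}\hat\phi(W)^3\le\max_{W\ne\emptyset}|\hat\phi(W)|.$$
When $i$ is good, the value of $\phi$ on a union of classes records whether the union includes one particular class. The first product is then $1$ and the second is $-1$. The left side is therefore at least $1-2\Pr(i\text{ is bad})$.

Take a maximizing $W$ and any $t\in W$, and let $J$ be a uniform random set of factors. Pairing $J\cup\{t\}$ with $J\setminus\{t\}$ gives
$$|\hat\phi(W)|\le\Pr\bigl(\phi(J\cup\{t\})\ne\phi(J\setminus\{t\})\bigr).$$
If $i$ is not recovered, Step 2 shows that this event forces $i$ to be blocked for $J\setminus\{t\}$. That has probability at most $2\Pr(i\text{ is blocked for }J)$. Every unrecovered $i$ thus satisfies
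$$1\le2\Pr(i\text{ is bad})+2\Pr(i\text{ is blocked for }J).$$
Summing over $i$ shows that at most $16s+6\sigma$ indices are unrecovered. At least $S-16s-7\sigma\ge S-23s$ are recovered. ∎

*Proof of Theorem 2:* Let $S=\operatorname{brank}(G\oplus\mathbb I_k)$, which is at most the product of the first two sizes of the array. Choose a settled $S$-factor sequence converging to $G\oplus\mathbb I_k$, with independent matrices $\alpha_t^{(n)}\otimes\beta_t^{(n)}$. The space $E$ contains the $k$ slices $e_j\otimes e_j$. By Lemma 1 with $s=S-k$, there is a set $J$ of at least $S-23s$ factors whose limits $\alpha_t$ are proportional to distinct vectors $e_j$.

Project the first mode onto the coordinates of $G$, along the span of the $\alpha_t^{(n)}$ with $t\in J$ and the remaining $e_j$. For large $n$ these projections exist, and they converge to the coordinate projection. Use coordinate projections in the other two modes. The factors in $J$ vanish, and the sum of the others converges to $G$. Hence $\operatorname{brank}(G)\le23(S-k)$. ∎

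## 5. THE CORE: A CONNECTION WITH ALGEBRAIC CURVES

The core comes from the residue theorem on a special curve. We write line bundles and divisors additively, identify a finite set of points with its sum, and write $\omega$ for the canonical bundle. The space of complex sections of a bundle $M$ is $H^0(M)$, and its dimension is $h^0(M)$. The facts about curves that we use are in Arbarello et al. (1985).

The linear size in Theorem 1 comes from the fact that the genus in the next lemma is linear in $\ell$.

> **Lemma 2:** For every $\ell\ge2$ there is a smooth connected projective curve $\Gamma$ of genus $g=8\ell+5$, with a line bundle $\theta$ and an isomorphism $2\theta\cong\omega$, all defined over the reals, such that $\Gamma$ has infinitely many real points and
> $$h^0(\theta-D)=h^0(\theta)-\deg D\tag{4}$$
> for every effective complex divisor $D$ of degree at most $\ell$.

*Proof:* We use the following theorem of Bauer and Szemberg (1997). Let $\mathcal L$ be an ample line bundle of type $(1,d)$ on a complex abelian surface of Picard number one. If $d\ge2\ell+1$, then $\mathcal L$ is $(\ell-1)$-very ample. That is, every subscheme of length at most $\ell$ imposes independent conditions on its sections.

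Put $d=2\ell+1$ and $\delta=\operatorname{diag}(1,d)$. Let $\Omega$ be a real symmetric positive definite $2\times2$ matrix whose three entries are algebraically independent over the rationals. Set
$$\Sigma=\mathbb C^2/(\delta\mathbb Z^2+\mathrm i\,\Omega\mathbb Z^2).$$
The entire functions satisfying
$$f(z+\delta m)=f(z),\qquad f(z+\mathrm i\Omega m)=\exp(\pi m^{\mathsf T}\Omega m-2\pi\mathrm i\,m^{\mathsf T}z)\,f(z)\qquad(m\in\mathbb Z^2)$$
are the sections of an ample bundle $\mathcal L$ of type $(1,d)$, with $\mathcal L^2=2d$ (Birkenhake and Lange, 2004).

The Néron–Severi group of $\Sigma$ consists of the Hermitian forms whose imaginary part is integral on the lattice. Write such a form as $R_1+\mathrm iR_2$, with $R_1$ real symmetric and $R_2$ real skew-symmetric. Both $d\,(R_2)_{12}$ and $\det\Omega\cdot(R_2)_{12}$ must be integers, so $R_2=0$. Also $\Omega R_1\delta$ must be integral. Thus $\Omega R_1$ is a rational matrix whose product with $\Omega$ is symmetric. The entries of $\Omega$ are independent over the rationals, so $\Omega R_1$ is scalar. The Picard number is therefore one, and the quoted theorem applies.

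The sections of $\mathcal L$ are preserved by $f(z)\mapsto\overline{f(\bar z)}$. A basis of fixed sections embeds $\Sigma$ as a real projective surface, whose real points include the connected image of $\mathbb R^2$. The real quadrics that take both signs on this image form a nonempty open set. By Bertini's theorem, one of them cuts $\Sigma$ in a smooth connected curve $\Gamma$. This curve has a real point, and hence infinitely many.

Let $\theta$ be the restriction of $\mathcal L$ to $\Gamma$. Adjunction, using the real form $dz_1\wedge dz_2$, gives $\omega\cong2\theta$ over the reals. So $g-1=\deg\theta=4d=8\ell+4$. A divisor on $\Gamma$ is a subscheme of $\Sigma$, which gives (4). ∎

From now on take $\ell=48k$. Then $g=384k+5$, and the hypothesis $N\ge1200k$ gives $N\ge3g-2$. Put $h=h^0(\theta)$, so that $h\ge\ell$ by (4). We need three facts. The *base divisor* of a nonzero space of sections is their divisor of common zeros, and a product of spaces means the span of the products.

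(F1) *A subspace of $H^0(\theta)$ of codimension $x<\ell$ has a base divisor of degree at most $x$.* Otherwise a subdivisor of degree $x+1$ would contradict (4).

(F2) *If $D$ is effective and $\deg D\le\ell$, then $h^0(D)=1$.* By Riemann–Roch and (4), $H^0(\theta+D)=H^0(\theta)$. Multiplication by a function in $H^0(D)$ therefore maps $H^0(\theta)$ to itself. It has an eigenvector, so the function is constant.

(F3) *If $U'\subseteq H^0(\theta)$ has base divisor $D$ and $\deg M\ge3g-2$, then $U'\cdot H^0(M)=H^0(M+\theta-D)$.* This is the base-point-free pencil trick. Two general elements of $U'$ give an exact sequence
$$0\to M-\theta+D\to M\oplus M\to M+\theta-D\to0 .$$
The first bundle has degree at least $2g-1$, so its first cohomology vanishes.

*The construction.* Choose disjoint sets $Z=\{z_1,\dots,z_N\}$ and $Y=\{y_1,\dots,y_k\}$ of real points of $\Gamma$. At each of these points $z$, fix a real local generator $\tau$ of $\theta$, and use it to define the value $f(z)$ of a section $f$. For a function $p$ with at most a simple pole at $z$, put $p[z]=\operatorname{Res}_z(p\tau^2)$. Then for sections $f,f'$ of $\theta$,
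$$\operatorname{Res}_z(fpf')=f(z)\,p[z]\,f'(z).$$

Let $U=H^0(\theta-Y)$ and $V=H^0(Z)$. Define $a_i\in U^*$ and $b_i\in V^*$ by
$$a_i(f)=f(z_i),\qquad b_i(p)=p[z_i].$$
Any $\ell-k$ of the $a_i$ are independent, by (4). Any $\ell$ of the $b_i$ are independent, by Riemann–Roch, because $N-\ell>2g-2$.

Let $x_1,\dots,x_N$ be the standard basis of $\mathbb C^N$. Put $A=U^*\oplus\mathbb C^N$ and $B=V^*$, and define
$$G=\sum_{i=1}^N\bigl(x_i\otimes b_i\otimes a_i+a_i\otimes b_i\otimes x_i\bigr)\ \in\ A\otimes B\otimes A.\tag{5}$$
In real bases of $U$ and $V$ this array is real. It is symmetric in its first and third modes. Its space of slices is
$$L=L_0+\{M_f:f\in U\},\qquad L_0=\operatorname{span}\{a_i\otimes b_i\},\qquad M_f=\sum_if(z_i)\,x_i\otimes b_i .$$

> **Lemma 3:** We have $\dim L=N-k$. Every $M_f$ with $f\neq0$, and hence every matrix in $L\setminus L_0$, has rank greater than $46k$.
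>
> Moreover, let $A_1\subseteq A$ be any subspace of dimension at most $46k$. Put $P=\{i:a_i\in A_1\}$ and $A_2=\operatorname{span}\{a_i:i\in P\}$. Then:
>
> (a) $|P|\le\dim A_1$.
>
> (b) $L\cap(A_1\otimes B)=\operatorname{span}\{a_i\otimes b_i:i\in P\}$.
>
> (c) If $\sum_i\lambda_i\,a_i\otimes b_i\otimes a_i\in A_1\otimes B\otimes A+A\otimes B\otimes A_2$, then the $\lambda_i$ with $i\notin P$ are all equal.

*Proof:* A nonzero $f\in U$ has at most $g-1$ zeros, so $M_f$ involves at least $\ell$ independent vectors $b_i$. Its rank is at least $\ell>46k$. A matrix in $L\setminus L_0$ has such an $M_f$ as a submatrix.

By (F1), the base divisor of $U$ is $Y$. By (F3), $UV=H^0(\theta+Z-Y)$, which has dimension $N-k$. On this space, $a_i\otimes b_i$ is the functional that takes the coefficient of the pole at $z_i$. The common kernel of these $N$ functionals is $H^0(\theta-Y)=U$. Thus $\dim L_0=N-k-\dim U$, and $\dim L=N-k$.

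Part (a) holds because any $47k$ of the $a_i$ are independent.

For the other parts, identify $P$ with the corresponding subset of $Z$. Let $U_1\subseteq U$ be the annihilator of $A_1\cap U^*$, and let $D_1$ be its base divisor as a subspace of $H^0(\theta)$. By (F1), $\deg D_1\le47k$. The points of $Z$ that occur in $D_1$ are exactly those of $P$. So $D_1=P+D'$, where $D'\ge Y$ and $D'$ is disjoint from $Z-P$.

(b) A matrix in $L\cap(A_1\otimes B)$ has rank at most $46k$, so it lies in $L_0$. As a functional on $UV$, it vanishes on $U$ and on
$$U_1V=H^0(\theta+Z-P-D').$$
Both spaces lie in $H^0(\theta+Z-P-Y)$, and their intersection is $H^0(\theta-D')$. By (4) and Riemann–Roch, their sum has dimension
$$(h-k)+(N-|P|-\deg D')-(h-\deg D')=N-|P|-k .$$
The sum is therefore all of $H^0(\theta+Z-P-Y)$. This is the common kernel of the functionals $a_i\otimes b_i$ with $i\in P$, so the matrix is a combination of them. The reverse inclusion is clear.

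(c) The annihilator of $A_2$ in $U$ is $U_2=H^0(\theta-Y-P)$, whose base divisor is $Y+P$ by (F1). Every element of $U_1$ extends to a functional on $A$ that annihilates $A_1$. The hypothesis therefore implies that $\sum_i\lambda_i\operatorname{Res}_{z_i}$ vanishes on $U_1VU_2$. Two applications of (F3) give
$$U_1VU_2=H^0(\omega+Z'-D),\qquad Z'=Z-P,\quad D=D_1+Y.$$
Here $D$ is disjoint from $Z'$, and $\deg D\le48k=\ell$.

Consider the map that takes a form in this space to its residues at $Z'$. Its kernel is $H^0(\omega-D)$. By Riemann–Roch and (F2), its image has dimension
$$(g-1+|Z'|-\deg D)-(g-\deg D)=|Z'|-1 .$$
By the residue theorem, the image is the space of all vectors with sum zero. The vector $(\lambda_i)_{i\notin P}$ annihilates this space, so it is constant. ∎

## 6. PROOFS OF THEOREM 1 AND ITS COROLLARY

*Proof of Theorem 1:* We use the array (5). By Lemma 3 and symmetry, its ranks in the first and third modes are $N-k$. Its rank in the second mode is at most $\dim V=N-g+1\le N-k$. It can therefore be compressed and padded to the stated size. We prove the upper bound with real loadings and the lower bounds with complex loadings, which covers both cases.

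*Step 1: $N$ factors suffice for $G\oplus\mathbb I_k$.* By (4) and Riemann–Roch, there are real $f_1,\dots,f_k\in H^0(\theta)$ and real $p_1,\dots,p_k\in H^0(Z+Y)$ such that
$$f_j(y_j)=1,\qquad p_j[y_j]=-1,\qquad f_j(y_l)=p_j[y_l]=0\quad(l\ne j).$$
Put $u_i=(f_j(z_i))_j$ and $v_i=(p_j[z_i])_j$, both in $\mathbb R^k$.

Apply the residue theorem to $fpf'$, with $f,f'\in U\oplus\operatorname{span}\{f_j\}$ and $p\in V\oplus\operatorname{span}\{p_j\}$. The points of $Y$ contribute $-\mathbb I_k$, so
$$\sum_{i=1}^N(a_i+u_i)\otimes(b_i+v_i)\otimes(a_i+u_i)=0\oplus\mathbb I_k .$$
Multiplying the $k$ new coordinates by $\varepsilon$ in each mode multiplies the right side by $\varepsilon^3$. It follows that
$$\varepsilon^{-3}\sum_{i=1}^N(a_i+\varepsilon u_i+\varepsilon^3x_i)\otimes(b_i+\varepsilon v_i)\otimes(a_i+\varepsilon u_i+\varepsilon^3x_i)=G\oplus\mathbb I_k+O(\varepsilon).$$
Thus $\operatorname{brank}(G\oplus\mathbb I_k)\le N$.

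If $H$ has rank at most $k$, then $G\oplus H$ is an image of $G\oplus\mathbb I_k$. Taking limits, $\operatorname{brank}(G\oplus H)\le N$ whenever $\operatorname{brank}(H)\le k$. Since $G$ is an image of $G\oplus H$, it remains only to prove $\operatorname{brank}(G)\ge N$ and $\operatorname{rank}(G)>N$.

*Step 2: With $N-1$ factors, most limits would be triads $a_i\otimes b_i\otimes a_i$.* Suppose that a sequence of $(N-1)$-factor solutions converges to $G$. Take it settled, with the $\alpha_t^{(n)}\otimes\beta_t^{(n)}$ independent and the $\gamma_t^{(n)}\otimes\beta_t^{(n)}$ independent. Then $L$ has codimension $s=k-1$ in $E$.

Say that factor $t$ *matches* $i$ if $\alpha_t$ and $\beta_t$ are proportional to $a_i$ and $b_i$. A factor matches at most one index.

Let $J$ be any set of at most $46k$ factors. Then $\dim(E_J\cap L)\ge|J|-s$. By (1) and Lemma 3 with $A_1=A_J$, the space $E_J\cap L$ lies in the span of at most $46k$ of the matrices $a_i\otimes b_i$. The corresponding $a_i$ are independent, and so are the $b_i$. Lemma 1, applied to the factors in $J$, shows that they match at least $|J|-23s$ distinct indices.

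For each index that is matched at all, choose one matching factor as its *representative*. At most $23s$ factors fail to be representatives. Otherwise, take $23s+1$ such factors together with the representatives of the indices they match. This gives a set $J$ of at most $46s+2\le46k$ factors that matches only $|J|-23s-1$ indices, which is impossible.

The same argument applies with the first and third modes exchanged. A factor that is a representative both times represents the same index both times, since $\beta_t$ determines the index. Call these factors *regular*, and let $R$ be the set of the others. Then $q=|R|\le46s$. The limits $\alpha_t\otimes\beta_t\otimes\gamma_t$ of the regular factors are proportional to $a_i\otimes b_i\otimes a_i$ for distinct indices $i$. These indices form a set $I_0$ of size $N-1-q$.

*Step 3: The other factors cannot make up the difference.* Apply Lemma 3 to $A_1=A_R$, so that $|P|\le q$. Exactly $q+1$ indices lie outside $I_0$. Hence some index $i_*$ lies in neither $I_0$ nor $P$.

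In the $n$-th solution, project the first mode orthogonally away from the $\alpha_t^{(n)}$ with $t\in R$. Project the third mode orthogonally away from the $\gamma_t^{(n)}$ of the regular factors whose index is in $P$. These projectors converge to maps $\Pi_1$ and $\Pi_3$, with $\ker\Pi_1=A_1$ and $\ker\Pi_3\subseteq A_2$. Only the regular factors with index in $I_0\setminus P$ survive. Apart from their magnitudes, they converge to nonzero multiples of
$$\Pi_1a_i\otimes b_i\otimes\Pi_3a_i,\qquad i\in I_0\setminus P.\tag{6}$$

The triads (6) are linearly independent. Indeed, extend any relation among them by zero coefficients to all $N$ indices. By Lemma 3(c), the coefficients outside $P$ are all equal. The coefficient of $i_*$ is zero, so they all vanish.

The projected solutions converge, and so by this independence the surviving magnitudes converge too. Therefore, for some numbers $\lambda_i$,
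$$G-\sum_i\lambda_i\,a_i\otimes b_i\otimes a_i\ \in\ A_1\otimes B\otimes A+A\otimes B\otimes A_2 .$$
Since $\dim U\ge47k>|P|$, some nonzero $f\in U$ annihilates $A_2$. Apply $f$, extended by zero on $\mathbb C^N$, to the third mode, and project the first mode onto $\mathbb C^N$. The left side becomes $M_f$. The right side shows that its rank is at most $\dim A_1\le46k$. This contradicts Lemma 3, so $\operatorname{brank}(G)\ge N$.

*Step 4: The rank exceeds $N$.* Otherwise $L$ would lie, with codimension at most $k$, in a space spanned by rank-one matrices. At most $k$ of those matrices span a complement of $L$. Projecting the others into $L$ along this complement shows that $L$ is spanned by matrices of rank at most $k+1$. By Lemma 3 all such matrices lie in $L_0$, which is a proper subspace of $L$. This is a contradiction. ∎

*Proof of Corollary 1:* The infimum is zero by Theorem 1(b). Take any sequence of $N$-factor solutions converging to $X$.

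Suppose that (iii) fails, say in the first mode. Along a subsequence, some $\alpha_t^{(n)}$ converges to a vector with a nonzero $e_j$ coordinate. Project the first mode onto the coordinates of $G$, along the span of $\alpha_t^{(n)}$ and the $e_l$ with $l\ne j$. These projections converge. Use coordinate projections in the other two modes. Factor $t$ vanishes and the other $N-1$ factors sum to an array converging to $G$, contrary to Theorem 1(a). This proves (iii).

An exact solution, regarded as a constant sequence, would by (iii) vanish on the block occupied by $D$. This proves (i).

Finally, suppose that one magnitude stays bounded along a subsequence. Along a further subsequence that factor converges to an array $H$ of rank at most one. By (iii), $H$ is supported on the block of $G$. The other factors show that $\operatorname{brank}\bigl((G-H)\oplus D\bigr)\le N-1$. But $H$ is an image of $D$, so $G=(G-H)+H$ is an image of $(G-H)\oplus D$. This again contradicts Theorem 1(a), and proves (ii). ∎
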